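\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\allowdisplaybreaks

\begin{document}

\title{An elementary derivation of the variance-gamma ratio density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-15mm}

\begin{abstract}
Gaunt and Li expressed the density of the ratio of two independent variance-gamma random variables, each with location parameter zero, as a double series of hypergeometric functions. Their proof rests on a tabulated integral of a product of two Bessel functions. We give a short proof, for all admissible shape, scale and skewness parameters, that needs no such integral. Once the two densities are written as normal mixtures, only the gamma integral and Euler's integral for ${}_2F_1$ are used. Away from the origin, the argument gives the density as a single series of non-negative terms, and the double series is its binomial expansion. At the origin both series are read as limits.
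\end{abstract}

\noindent{\bf Keywords:} Variance-gamma distribution; ratio of random variables; normal variance-mean mixture; Euler's integral

\noindent{\bf AMS 2020 Subject Classification:} Primary 60E05; 62E15

\section{Introduction}

Fix $m>-1/2$ and $0\leq|\beta|<\alpha$, and put $\gamma=\sqrt{\alpha^2-\beta^2}$. A random variable $X$ follows the variance-gamma (VG) law with location parameter zero, written $X\sim\mathrm{VG}(m,\alpha,\beta,0)$, when its probability density function (PDF) is
\begin{equation}\label{vg}
f_X(x)=\frac{\gamma^{2m+1}}{\sqrt{\pi}\,\Gamma(m+1/2)}\,\e^{\beta x}\bigg(\frac{|x|}{2\alpha}\bigg)^{m}K_m(\alpha|x|),\quad x\neq0.
\end{equation}
Appendix \ref{app} recalls the modified Bessel function $K_m$ and the hypergeometric function ${}_2F_1$. Accounts of the VG law and of its role in finance can be found in \cite{fgs,kkp}.

For independent $X$ and $Y$ of this type, the PDF of $Z=X/Y$ was found by Nadarajah and Kotz \cite{nk} in the symmetric case, under a restriction on the shape parameters. The general case is the main result of Gaunt and Li \cite[Theorem 2.1]{gl}, and theirs is the only proof of it that we know. They treat the two signs of $z$ separately, split the integral for $f_Z(z)$ at the origin, and expand each half as a double series in the two skewness parameters. Every coefficient is then an integral
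\begin{equation}\label{table}
\int_0^\infty y^{\lambda-1}K_m(\alpha_1|z|y)K_n(\alpha_2y)\dd y,
\end{equation}
whose value is taken from \cite[equation 6.576.4]{gr}. This citation carries the difficulty of the theorem: comparing coefficients in the skewness parameters shows that the theorem is equivalent to the cases $\lambda=m+n+2+2k$, $k=0,1,2,\ldots$, of the table entry. One way to derive the entry is to expand one Bessel factor in series, integrate termwise against the other, and merge the two resulting hypergeometric functions by a connection formula; see \cite[Section 5.1.3]{grw}.

In this paper, we remove the Bessel functions at the start. Both VG laws are gamma mixtures of normal laws, so the integral in $y$ is Gaussian. Moreover, on the line $x=zy$ the skewness factors combine into one exponential, $\e^{(\beta_1z+\beta_2)y}$, so a single expansion is enough. One substitution in the mixing variables then leaves a gamma integral and Euler's integral, with exactly the parameters that appear in the theorem. No Bessel integral has to be evaluated, no hypergeometric transformation is applied, and there are no cases. All terms in this calculation are non-negative, which justifies each interchange of sum and integral.

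The tools are classical. For the mixture representation, see \cite[Proposition 4.1.2]{kkp} and \cite[Section 2.4]{fgs}. Our substitution is the usual beta-gamma change of variables; under the name of Schwinger and Feynman parameters, it is a standard device in physics for integrals such as (\ref{table}). Multiplying two integral representations of $K$-functions and changing variables is also the method of Conolly \cite{con}. Our contribution is to apply these tools directly to the ratio density. The single series that results is a regrouping of the series of \cite{gl}, where it is displayed in the cases $\beta_1=0$ and $\beta_2=0$.

\section{The density of the ratio}

\subsection{Series representations}

From now on, $m,n>-1/2$ and $0\leq|\beta_i|<\alpha_i$, $i=1,2$. We write $\gamma_i=\sqrt{\alpha_i^2-\beta_i^2}$ and
\[
p=m+n+1>0,\qquad C=\frac{\gamma_1^{2m+1}\gamma_2^{2n+1}}{\pi\,\Gamma(m+1/2)\Gamma(n+1/2)},\qquad \theta=\max\bigg\{\frac{|\beta_1|}{\alpha_1},\frac{|\beta_2|}{\alpha_2}\bigg\}<1.
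\]
For $z\neq0$ and $k=0,1,2,\ldots$, set
\[
H_k(z)=\frac{\Gamma(p+k)\Gamma(m+1+k)\Gamma(n+1+k)}{\Gamma(p+1+2k)}\,{}_2F_1\bigg(p+k,n+1+k;p+1+2k;1-\frac{\alpha_2^2}{\alpha_1^2z^2}\bigg).
\]

\begin{theorem}\label{main}
Let $Z=X/Y$, where $X\sim\mathrm{VG}(m,\alpha_1,\beta_1,0)$ is independent of $Y\sim\mathrm{VG}(n,\alpha_2,\beta_2,0)$. At every $z\neq0$, the PDF of $Z$ is given by the absolutely convergent series
\begin{align}
f_Z(z)&=\frac{C|z|^{-2n-2}}{\alpha_1^{2p}}\sum_{k=0}^\infty\frac{k!}{(2k)!}\bigg(\frac{2(\beta_1z+\beta_2)}{\alpha_1z}\bigg)^{2k}H_k(z)\label{single}\\
&=\frac{C|z|^{-2n-2}}{\alpha_1^{2p}}\sum_{\substack{i,j\geq0\\ i+j\text{ even}}}\frac{\beta_1^i\beta_2^j}{i!\,j!}\,\frac{2^{i+j}((i+j)/2)!\,z^{-j}}{\alpha_1^{i+j}}\,H_{(i+j)/2}(z).\label{double}
\end{align}
\end{theorem}

\begin{remark}
Formula (\ref{double}) is the formula of \cite[Theorem 2.1]{gl}, in which the parity condition is written as a factor $a_{ij}=(1+(-1)^{i+j})/2$. It is stated there for $z\in\mathbb{R}$, but at $z=0$ it can only be understood as a limit. The value at one point does not affect the distribution; for completeness, we identify the limit in Proposition \ref{origin}.
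\end{remark}

\begin{proof}
Substituting $s=|x|\e^v/(2\alpha)$ in the definition (\ref{K}) of $K_m(\alpha|x|)$ turns (\ref{vg}) into the mixture formula
\begin{equation}\label{mix}
f_X(x)=\frac{\gamma^{2m+1}}{2\sqrt{\pi}\,\Gamma(m+1/2)}\,\e^{\beta x}\int_0^\infty s^{m-1}\e^{-\alpha^2s-x^2/(4s)}\dd s.
\end{equation}
Fix $z\neq0$, and insert (\ref{mix}) for both $X$ and $Y$ into
\begin{equation}\label{quot}
f_Z(z)=\int_{\mathbb{R}}|y|f_X(zy)f_Y(y)\dd y.
\end{equation}
With $b=\beta_1z+\beta_2$ and $q=z^2/(4s)+1/(4t)$, this gives
\[
f_Z(z)=\frac{C}{4}\int_0^\infty\!\!\int_0^\infty s^{m-1}t^{n-1}\e^{-\alpha_1^2s-\alpha_2^2t}\int_{\mathbb{R}}|y|\,\e^{by-qy^2}\dd y\dd s\dd t.
\]
By symmetry in $y$, the factor $\e^{by}$ may be replaced by $\cosh(by)$, so that
\[
\int_{\mathbb{R}}|y|\,\e^{by-qy^2}\dd y=\sum_{k=0}^\infty\frac{b^{2k}}{(2k)!}\int_{\mathbb{R}}|y|^{2k+1}\e^{-qy^2}\dd y=\sum_{k=0}^\infty\frac{k!\,b^{2k}}{(2k)!\,q^{k+1}}.
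\]
Now put $s=z^2r(1-u)$ and $t=ru$, with $r>0$ and $0<u<1$. Then
\[
\mathrm{d}s\dd t=z^2r\dd r\dd u,\qquad \frac1q=4ru(1-u),\qquad \alpha_1^2s+\alpha_2^2t=rD(u),
\]
where $D(u)=\alpha_1^2z^2(1-u)+\alpha_2^2u$. Everything is non-negative, so Tonelli's theorem yields
\begin{align}
f_Z(z)&=C|z|^{2m}\sum_{k=0}^\infty\frac{k!\,(2b)^{2k}}{(2k)!}\int_0^1u^{n+k}(1-u)^{m+k}\int_0^\infty r^{p+k-1}\e^{-rD(u)}\dd r\dd u\nonumber\\
&=C|z|^{2m}\sum_{k=0}^\infty\frac{k!\,(2b)^{2k}}{(2k)!}\,\Gamma(p+k)\int_0^1\frac{u^{n+k}(1-u)^{m+k}}{D(u)^{p+k}}\dd u.\label{key}
\end{align}
Since $D(u)=\alpha_1^2z^2(1-\xi u)$ with $\xi=1-\alpha_2^2/(\alpha_1^2z^2)<1$, Euler's integral (\ref{euler}) shows that $\Gamma(p+k)$ times the last integral equals $(\alpha_1^2z^2)^{-p-k}H_k(z)$. This proves (\ref{single}). Formula (\ref{double}) follows from the binomial theorem,
\[
\frac{(\beta_1+\beta_2/z)^{2k}}{(2k)!}=\sum_{i+j=2k}\frac{\beta_1^i\beta_2^jz^{-j}}{i!\,j!},
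\]
once we know that the double series converges absolutely.

To check convergence, let $T_k(z)\geq0$ be the $k$-th term of (\ref{key}), including the factor $C|z|^{2m}$. The Cauchy--Schwarz inequality gives
\[
\frac{D(u)}{u(1-u)}=\frac{\alpha_1^2z^2}{u}+\frac{\alpha_2^2}{1-u}\geq(\alpha_1|z|+\alpha_2)^2,
\]
and $|b|\leq\theta(\alpha_1|z|+\alpha_2)$. Hence
\begin{equation}\label{ratio}
T_{k+1}(z)\leq\theta^2\,\frac{p+k}{k+1/2}\,T_k(z),
\end{equation}
and (\ref{single}) converges by the ratio test. Taking absolute values in (\ref{double}) just replaces $b$ by $|\beta_1z|+|\beta_2|$, which obeys the same bound. So (\ref{double}) converges absolutely as well.
\end{proof}

\subsection{The origin, truncation error and skewness}

At $z=0$, formula (\ref{quot}) reads $f_Z(0)=f_X(0)\mathbb{E}|Y|$, where $f_X(0):=\lim_{x\to0}f_X(x)$ may be infinite. The series of Theorem \ref{main} tend to this value.

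\begin{proposition}\label{origin}
Under the assumptions of Theorem \ref{main}, the expressions (\ref{single}) and (\ref{double}) tend to $f_X(0)\mathbb{E}|Y|$ as $z\to0$. This limit is finite for $m>0$ and infinite for $-1/2<m\leq0$.
\end{proposition}

\begin{proof}
Both expressions equal (\ref{quot}) for $z\neq0$. Because $\beta x-x^2/(4s)\leq\beta^2s$, the product of $\e^{\beta x}$ and the integrand in (\ref{mix}) is at most $s^{m-1}\e^{-\gamma^2s}$. Thus, for $m>0$, the density $f_X$ is bounded and continuous on $\mathbb{R}$. As $\mathbb{E}|Y|<\infty$, dominated convergence applies to (\ref{quot}). For $m\leq0$, monotone convergence in the integral in (\ref{mix}) gives $f_X(x)\to\infty$ as $x\to0$, and Fatou's lemma in (\ref{quot}) gives $f_Z(z)\to\infty$.
\end{proof}

Two further facts can be read off from the single series. The first bounds the relative error of truncation uniformly in $z\neq0$. The second sharpens the observation in \cite{gl} that $f_Z$ is even exactly when $\beta_1\beta_2=0$. We write $(a)_k=\Gamma(a+k)/\Gamma(a)$.

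\begin{corollary}
Let the assumptions of Theorem \ref{main} hold.

\vspace{2mm}

\noindent 1. For $N\geq1$ and $z\neq0$, let $f_{Z,N}(z)$ be the result of keeping only the terms $k<N$ in (\ref{single}). Then
\[
0\leq1-\frac{f_{Z,N}(z)}{f_Z(z)}\leq\sum_{k=N}^\infty\frac{(p)_k}{(1/2)_k}\,\theta^{2k}<\infty.
\]

\noindent 2. For every $z>0$, the difference $f_Z(z)-f_Z(-z)$ has the same sign as $\beta_1\beta_2$.
\end{corollary}

\begin{proof}
Iterating (\ref{ratio}) gives $T_k(z)\leq\theta^{2k}T_0(z)(p)_k/(1/2)_k$, and $0<T_0(z)\leq f_Z(z)$. Summing over $k\geq N$ proves part 1. In (\ref{key}), the coefficient of $b^{2k}$ is positive and even in $z$. Part 2 therefore follows from $(\beta_1z+\beta_2)^2-(-\beta_1z+\beta_2)^2=4\beta_1\beta_2z$.
\end{proof}

\appendix

\section{Special functions}\label{app}

Apart from the gamma and beta integrals, the paper uses only the two formulas below; see \cite[Chapters 10 and 15]{olver}.

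For real $m$ and $x>0$, the \emph{modified Bessel function of the second kind} is
\begin{equation}\label{K}
K_m(x)=\int_0^\infty\e^{-x\cosh v}\cosh(mv)\dd v=\frac12\int_{\mathbb{R}}\e^{mv-x\cosh v}\dd v.
\end{equation}

The \emph{Gaussian hypergeometric function} ${}_2F_1(a,b;c;x)$ is the analytic continuation to $\mathbb{C}\setminus[1,\infty)$ of the series $\sum_{j\geq0}(a)_j(b)_jx^j/((c)_j\,j!)$, $|x|<1$. For $a>0$, $c>b>0$ and $x<1$, \emph{Euler's integral} states that
\begin{equation}\label{euler}
\int_0^1\frac{u^{b-1}(1-u)^{c-b-1}}{(1-xu)^a}\dd u=\frac{\Gamma(b)\Gamma(c-b)}{\Gamma(c)}\,{}_2F_1(a,b;c;x).
\end{equation}
For $|x|<1$, this follows on expanding $(1-xu)^{-a}$ in a binomial series and using the beta integral. It extends to all $x<1$ because the left-hand side is analytic on $\mathbb{C}\setminus[1,\infty)$.

\end{document}
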